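# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR KERNEL ESTIMATES IN DOEBLIN MARKOV PROCESSES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

Kernel estimates of a density often have the same limit law under weak dependence as they have under independence [9]. An early result of this kind is due to Roussas [12]. For a stationary Markov process satisfying the Doeblin hypothesis $(D_0)$, with restrictions on the bandwidths and on certain joint densities, he proved that the estimates of the initial, two-dimensional and transition densities are asymptotically normal. His proof forms large and small blocks, discards the small ones, decouples the large ones, and estimates their second and third moments.

The subject has since been developed for mixing sequences ([3], [11]), and two other methods have come into use. One approximates the sum by a martingale, proves a law of large numbers for the squared increments, and quotes the martingale central limit theorem. (See [7] for reversible chains.) The other is Lindeberg's replacement of the summands by Gaussian variables ([4], [6]). The simplest version of it known to us, and the work closest to this note, is that of Bardet, Doukhan, Lang and Ragache [1]. They apply it to the marginal density of a weakly dependent sequence, assuming a Lipschitz kernel and uniformly bounded densities.

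Here we prove the three normality theorems of [12] from a scalar recursion: each new observation multiplies the characteristic function of the sum by the same number, up to an error $o(1/n)$. The central limit argument then consists of displays (1)–(4) of the appendix. It uses no blocks, martingales, auxiliary Gaussian variables or cut-off lag, and it computes no moment of a sum, not even the variance. Apart from textbook facts such as Lévy's continuity theorem and Slutsky's lemma, we quote only the geometric convergence of the transition probabilities under $(D_0)$.

The ingredients have precedents. The sum of covariances in (3) is the one singled out in Lemma 3 of [1]. Splitting a function of the past into its increments, as in (1), is a device of Rio [10], used for kernel estimates in [4] and [6]. Direct comparison with a product of characteristic functions is familiar from Newman [8], and taking the smaller of two covariance bounds is standard (see [7]). What this note adds is that these steps suffice without the Gaussian replacement, and that one conditional estimate, Lemma 3.1, disposes of all joint densities of more than two variables.

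The theorems are therefore obtained under weaker hypotheses than in [12]. We keep $(D_0)$, the conditions on the kernels, and the continuity and positivity of the densities at the point considered. The bandwidth restrictions caused by blocking disappear. Of the boundedness assumptions, all that remains is that each pair $(X_1,X_j)$, $j>1$, has a bounded density, and the two-dimensional estimate does not need even this.

Section 2 treats a single summand and section 3 a pair of summands. The three theorems are derived in section 4. The limit theorem they rest on is proved in the appendix, using only inequality (3.1).

## 2. The estimates and the moments of one summand

We write $C(g)$ for the set of points at which $g$ is continuous. The following fact is classical ([2], [9]), and we include its proof.

**THEOREM 2.1.** *Let $U$ have density $g$ on $R^d$ and let $u\in C(g)$. Let $G$ be bounded and integrable, with $\|z\|^d|G(z)|\to0$ as $\|z\|\to\infty$. Then*

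$$h^{-d}EG\big((u-U)/h\big)\to g(u)\int G(z)\,dz,\qquad\text{as } h\to0 .$$

PROOF. Choose $\varepsilon>0$ so that $g$ is bounded within distance $\varepsilon$ of $u$. The event $\|U-u\|\le\varepsilon$ contributes $\int_{\|z\|\le\varepsilon/h}G(z)g(u-hz)\,dz$, which has the stated limit by dominated convergence. Its complement contributes at most $\varepsilon^{-d}\sup_{\|z\|>\varepsilon/h}\|z\|^d|G(z)|$ in modulus, and this tends to zero. ∎

Throughout, $X_1,X_2,\dots$ is a real stationary Markov process and $Y_j=(X_j,X_{j+1})$. As in [12], $X_1$ has a strictly positive density $p$ and $Y_1$ has a density $q$. We fix $y=(x,x')$ and put $t(x'|x)=q(y)/p(x)$. For $d=1,2$, the kernel $K_d$ and the bandwidth $h_d=h_d(n)>0$ are subject to the following condition.

$(C_d)$ $K_d$ is a bounded integrable Borel function on $R^d$, with $\int K_d=1$ and $\|z\|^d|K_d(z)|\to0$ as $\|z\|\to\infty$. Moreover, $h_d\to0$ and $nh_d^d\to\infty$.

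Suppressing the dependence on $n$, set

$$A_j=K_1\big((x-X_j)/h_1\big),\qquad B_j=K_2\big((y-Y_j)/h_2\big).$$

The three estimates are

$$p_n(x)=\frac1{nh_1}\sum_{j=1}^nA_j,\qquad q_n(y)=\frac1{nh_2^2}\sum_{j=1}^nB_j,\qquad t_n(x'|x)=\frac{q_n(y)}{p_n(x)},$$

where $t_n=0$ if $p_n(x)=0$.

Apply Theorem 2.1 with $G=K_d$, $|K_d|$ and $K_d^2$. Under $(C_1)$, for $x\in C(p)$, we obtain

$$\frac{EA_1}{h_1}\to p(x),\qquad E|A_1|=O(h_1),\qquad \frac{EA_1^2}{h_1}\to\sigma_1^2(x):=p(x)\int K_1^2 . \tag{2.1}$$

Under $(C_2)$, for $y\in C(q)$, we obtain

$$\frac{EB_1}{h_2^2}\to q(y),\qquad E|B_1|=O(h_2^2),\qquad \frac{EB_1^2}{h_2^2}\to\sigma_2^2(y):=q(y)\int K_2^2 . \tag{2.2}$$

## 3. Dependence between two summands

Let $\mathcal F_m=\sigma(X_1,\dots,X_m)$. Distant summands are controlled by the ergodicity assumption of [12].

**HYPOTHESIS $(D_0)$.** The transition function satisfies Doeblin's condition and has exactly one ergodic class, which is aperiodic.

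Under $(D_0)$ there are constants $\gamma\ge1$ and $0<\rho<1$ such that the $k$-step transition probabilities satisfy

$$|P^k(u,S)-P(X_1\in S)|\le\gamma\rho^k$$

for all states $u$, Borel sets $S$ and $k\ge1$ ([5], Chapter V; see p. 221). Consequently, if $W$ is a bounded complex function of $X_k,X_{k+1},\dots$, then

$$|E(W\mid\mathcal F_m)-EW|\le2\gamma\rho^{k-m}\sup|W|\qquad\text{a.s.} \tag{3.1}$$

For $k>m$ this follows by integrating $E(W\mid X_k=\cdot)$ against the difference between $P^{k-m}(X_m,\cdot)$ and the law of $X_1$. For $k\le m$ it is trivial.

We turn to summands a fixed distance apart. Under $(C_2)$ we have $|K_2(z)|\le c/(1+\|z\|^2)$ for some $c$. Hence

$$|K_2(z_1,z_2)|\le\min\{\kappa(z_1),\kappa(z_2)\},\qquad\text{where }\kappa(u)=c/(1+u^2). \tag{3.2}$$

**LEMMA 3.1.** *Assume $(C_2)$, and let $y\in C(q)$ with $q(y)>0$. Then $E(|B_j|\mid\mathcal F_j)\le Ch_2$ a.s., with $C$ independent of $j$ and $n$.*

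PROOF. Choose $\varepsilon>0$ so that $q(y)/2\le q\le2q(y)$ on the square $Q$ with centre $y$ and side $2\varepsilon$. Given $\mathcal F_j$, the variable $X_{j+1}$ has density $v\mapsto q(X_j,v)/\int q(X_j,w)\,dw$, and this is at most $2/\varepsilon$ when $(X_j,v)\in Q$. Separating the events $Y_j\in Q$ and $Y_j\notin Q$, and using (3.2) on each, we get

$$E(|B_j|\mid\mathcal F_j)\le\frac{2h_2}{\varepsilon}\int\kappa+\kappa(\varepsilon/h_2)\le Ch_2 .\qquad∎$$

When the later summand is an $A_j$, we use the following assumption instead.

**HYPOTHESIS (J).** For each $l\ge1$, the pair $(X_1,X_{1+l})$ has a bounded density. The bound may depend on $l$.

By (3.2), $|B_1|\le\kappa((x-X_1)/h_2)$. Integration against the density in (J) therefore gives, for each fixed $l\ge1$,

$$E|A_1A_{1+l}|=O(h_1^2),\qquad E|B_1A_{1+l}|=O(h_1h_2). \tag{3.3}$$

The first bound requires $(C_1)$, and the second both $(C_1)$ and $(C_2)$.

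## 4. Asymptotic normality

Theorem 1 of the appendix concerns uniformly bounded variables $V_j=L_n(X_j,\dots,X_{j+r-1})$ and positive numbers $\delta\to0$ with $n\delta\to\infty$. It states that, under $(D_0)$, the law of $(n\delta)^{-1/2}\sum_{j=1}^n(V_j-EV_j)$ tends to $N(0,\sigma^2)$, provided

$$E|V_1|=O(\delta),\qquad EV_1^2/\delta\to\sigma^2,\qquad E|V_1V_{1+l}|=o(\delta)\ \text{ for each fixed } l\ge1. \tag{V}$$

We apply it three times.

First take $V_j=A_j$ and $\delta=h_1$. Then (V) is contained in (2.1) and (3.3), which gives the following result.

**THEOREM 4.1.** *Assume $(D_0)$, $(C_1)$ and* (J). *If $x\in C(p)$, then*

$$\mathcal L\{(nh_1)^{1/2}[p_n(x)-Ep_n(x)]\}\to N(0,\sigma_1^2(x)).$$

Next take $V_j=B_j$ and $\delta=h_2^2$. The first two parts of (V) are in (2.2). Since $B_1$ is $\mathcal F_{1+l}$-measurable for every $l\ge1$, Lemma 3.1 yields $E|B_1B_{1+l}|\le Ch_2E|B_1|=o(\delta)$. This proves the second result.

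**THEOREM 4.2.** *Assume $(D_0)$ and $(C_2)$. If $y\in C(q)$ and $q(y)>0$, then*

$$\mathcal L\{(nh_2^2)^{1/2}[q_n(y)-Eq_n(y)]\}\to N(0,\sigma_2^2(y)).$$

For the transition density, assume the hypotheses of both theorems and let $h_1=h_2^2=h$, as in [12]. By (2.1) and (2.2), the ratio $c_n=EB_1/EA_1$ is defined for large $n$ and tends to $t(x'|x)$. Take $V_j=B_j-c_nA_j$ and $\delta=h$. These variables are uniformly bounded, with $EV_1=0$ and $E|V_1|=O(h)$. Lemma 3.1 gives $E|A_1B_1|\le Ch_2E|A_1|=o(h)$, so that

$$EV_1^2/h\to\sigma_0^2(x,y):=\sigma_2^2(y)+t(x'|x)^2\sigma_1^2(x).$$

For fixed $l\ge1$,

$$E|V_1V_{1+l}|\le E|V_1B_{1+l}|+|c_n|\,E|V_1A_{1+l}|=O(h^{3/2}),$$

by Lemma 3.1 for the first term and (3.3) for the second. Thus (V) holds. When $p_n(x)\ne0$ we have

$$(nh)^{1/2}[t_n(x'|x)-c_n]=\frac1{p_n(x)}\,(nh)^{-1/2}\sum_{j=1}^nV_j, \tag{4.1}$$

and $p_n(x)\to p(x)>0$ in probability by Theorem 4.1 and (2.1). Slutsky's lemma now gives the main result.

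**THEOREM 4.3.** *Assume $(D_0)$, $(C_1)$, $(C_2)$ and* (J), *with $h_1=h_2^2=h$. If $x\in C(p)$, $y=(x,x')\in C(q)$ and $q(y)>0$, then*

$$\mathcal L\left\{(nh)^{1/2}\left[t_n(x'|x)-\frac{EK_2((y-Y_1)h^{-1/2})}{EK_1((x-X_1)h^{-1})}\right]\right\}\to N\!\left(0,\frac{\sigma_0^2(x,y)}{p(x)^2}\right).$$

*Remark.* These theorems contain the ones with the same numbers in [12], because (J) follows from condition (4.1) there. Conditions (4.2)–(4.4) of [12] have not been used. Of these, (4.2) and (4.4) force $nh_1^2\to0$ and $nh_2^4\to0$, whereas the customary bandwidths $h_1=n^{-1/5}$ in Theorem 4.1 and $h_2=n^{-1/6}$ in Theorem 4.2 are allowed here.

## Appendix

We now prove the limit theorem used in section 4. Assume $(D_0)$ and fix $r\ge1$. Let $V_j=L_n(X_j,\dots,X_{j+r-1})$, where the $L_n$ are real Borel functions with $|L_n|\le M$. Let $\delta=\delta_n>0$ satisfy $\delta\to0$ and $n\delta\to\infty$, and suppose that (V) holds.

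Fix a real $\theta$ and put

$$s=\theta(n\delta)^{-1/2},\qquad w_j=e^{isV_j},\qquad\lambda=Ew_1,\qquad Z_k=w_1\cdots w_k,\qquad Z_0=1 .$$

Since $Z_{k-1}=1+\sum_{j<k}Z_{j-1}(w_j-1)$ and $E(w_k-\lambda)=0$, we have

$$EZ_k-\lambda EZ_{k-1}=E[Z_{k-1}(w_k-\lambda)]=\sum_{j=1}^{k-1}E\big[Z_{j-1}(w_j-1)(w_k-\lambda)\big]. \tag{1}$$

Here $|Z_{j-1}|=1$ and $|w_j-1|\le|sV_j|$. The term with $k-j=l$ is therefore bounded in modulus by each of

$$s^2\big\{E|V_1V_{1+l}|+(E|V_1|)^2\big\}\qquad\text{and}\qquad 2\gamma M\rho^{\,l-r+1}s^2E|V_1| . \tag{2}$$

For the first bound, use $|w_k-\lambda|\le|s|(|V_k|+E|V_1|)$. For the second, condition on $\mathcal F_{j+r-1}$ and apply (3.1) to $W=w_k-1$.

Recall that $s^2=\theta^2/(n\delta)$. By (V), the first bound in (2) equals $a_n(l)/n$, where $a_n(l)\to0$ for each $l$. The second is at most $C\rho^l/n$, with $C$ independent of $n$ and $l$. As $|\lambda|\le1$, it follows that

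$$|EZ_n-\lambda^n|\le\sum_{k=1}^n|EZ_k-\lambda EZ_{k-1}|\le\sum_{l=1}^\infty\min\{a_n(l),\,C\rho^l\}\to0, \tag{3}$$

by dominated convergence.

Only the law of $V_1$ is now involved. We have $|V_1-EV_1|\le2M$, $s\to0$ and $\delta^{-1}\operatorname{Var}V_1\to\sigma^2$, so Taylor's formula gives

$$\lambda e^{-isEV_1}=1-\tfrac12s^2\,(1+O(|s|))\operatorname{Var}V_1=1-\frac{\theta^2\sigma^2+o(1)}{2n}. \tag{4}$$

By (3) and (4), $e^{-insEV_1}EZ_n\to e^{-\theta^2\sigma^2/2}$. The left side is the characteristic function at $\theta$ of the centred and normalized sum. Lévy's continuity theorem completes the proof of the following statement.

**THEOREM 1.** *Assume $(D_0)$. Let $V_j=L_n(X_j,\dots,X_{j+r-1})$, with $r$ fixed and the $L_n$ real, Borel and uniformly bounded. If $\delta\to0$, $n\delta\to\infty$ and* (V) *holds, then*

$$\mathcal L\Big\{(n\delta)^{-1/2}\sum_{j=1}^n(V_j-EV_j)\Big\}\to N(0,\sigma^2).$$

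*Remark.* The general theorems in the appendix of [12] follow as well. For its Theorem 1, let $V_j$ be the centred summands and let $\delta=h_n/n$, in the notation used there. The hypotheses give $\delta\to0$, $n\delta\to\infty$, $EV_1^2/\delta\to\sigma^2$, and $E|V_1V_j|=O(\delta^2)$ uniformly in $1<j\le n$. The remaining part of (V) comes from (3.1) with $W=|V_n|$:

$$(E|V_1|)^2\le E|V_1V_n|+O(\rho^n)=O(\delta^2).$$

Its Theorem 2 concerns a quotient $\sum B_j/\sum A_j$ of two sums of this general kind, whose normalized denominator is assumed to converge in probability to a nonzero constant. The hypotheses impose the conditions just listed on $V_j=B_j-(EB_1/EA_1)A_j$, either directly or term by term once the products are expanded. The conclusion thus follows from Theorem 1, identity (4.1) and Slutsky's lemma.
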